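# Unification of Tree-Rooted Planar Map Patterns Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—A tree-rooted planar map is a rooted planar map with a distinguished spanning tree. We study patterns for such maps in which variables may be repeated and may surround other parts of the pattern, and in which substitutions respect the spanning tree. We prove that it is decidable whether a finite system of equations between these patterns has a solution. No bound is placed on the treewidth, the degrees or the radius of the solution. The theorem contains the decidability of word equations and of equations between ordered forests with context variables. It gives no explicit complexity bound, and it does not cover maps without a distinguished tree.

**Keywords:** Planar Map, Graph Structured Pattern, Unification, Word Equation, Decidability

## 1 Introduction

A *tree-rooted planar map* is a connected graph drawn on the sphere, together with a root corner and a spanning tree [10]. Every planar map has a spanning tree, so these objects have unbounded treewidth.

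Kawamoto, Suzuki and Shoudai [7] introduced planar map patterns, in which some vertices are variables that stand for whole maps. Their algorithms compare a pattern with given maps, and they remark that repeated variables can be allowed. It is much harder to compare a pattern with another pattern. To decide whether two hypotheses cover a common example, one must solve an equation with unknown maps on both sides. This is the *unification problem*.

For strings the problem was solved by Makanin [9] and placed in PSPACE by Plandowski [11]. For terms with context variables it was solved by Jeż [6]. Plump and Habel [13] formulated it for graphs and reduced a restricted case to linear Diophantine equations. We know of no earlier decidability result that contains word equations and allows planar solutions of unbounded treewidth.

In this paper we prove that unification is decidable for patterns of tree-rooted planar maps. Our patterns differ from those of [7]. Maps need not be simple or biconnected, and variables may touch one another or surround other parts of the pattern. On the other hand, each map carries a spanning tree, which equalities and substitutions must respect.

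A tree-rooted map is encoded by a shuffle of two bracket words, so we solve word equations under two balance conditions. Such conditions usually destroy decidability: this happens with visibly pushdown constraints [4] and with letter-counting constraints [2]. The difference here is that a variable always carries both ends of each of its edges.

We cut a shortest solution into blocks that satisfy a system of bounded size. If this can be done at infinitely many scales, two of the systems coincide and the solution can be shortened. The obstacle is a thick grid formed by many periodic blocks, and Sections 4 and 5 show that such a grid also allows a shortening.

Lemma 1 adapts an observation of Plandowski and Rytter [12]. Lemma 6 is a variant of Plandowski's factorization [11], with frequency in place of length. The strategy of shortening a limiting solution appears in the work of Dahmani and Guirardel [3] on groups.

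## 2 Preliminaries

The brackets "(" and ")" have *kind* 1, and "[" and "]" have kind 2. Opening brackets may carry labels from a finite set. Labels play no role in matching brackets.

**Definition 1** A *code* is a word in which the brackets of each kind are balanced. A matched pair is an *edge*, and its two brackets are *partners*. A set of letters of a code is *closed* if it is a union of edges.

Walk once around the spanning tree of a tree-rooted map, writing brackets of kind 1 for tree edges and of kind 2 for the other edges. This gives a bijection between tree-rooted planar maps and codes [1, 10]. A closed set spells the code of the map obtained by contracting the remaining tree edges and deleting the remaining non-tree edges.

**Definition 2** A *variable* $x$ of rank $k$ has *parts* $x^1,\dots,x^k$ and a set, possibly empty, of *forbidden triples* $(s,i,j)$, where $s\in\{1,2\}$ and $i<j$. A *pattern* $P$ is a word of brackets and parts. Its parts are grouped into *occurrences* of variables, each reading $x^1,\dots,x^k$ from left to right. A *substitution* $\theta$ assigns a word of brackets to each part. It is *admissible* for $P$ if:

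- $P\theta$ is a code;
- the letters coming from each occurrence form a closed set;
- for each forbidden triple $(s,i,j)$, no edge of kind $s$ joins the $i$-th and $j$-th parts of an occurrence.

For example, write $x^1,\dots,x^k$ in the $k$ corners of a vertex. An admissible substitution replaces this vertex by the map with code $(x^1\cdots x^k)\theta$ and distributes the incident edges among its corners. Cycles of the inserted map may enclose other parts of the pattern. If all triples $(2,i,j)$ are forbidden, the inserted map is attached along its outer face, as in [7].

**Unification Problem**
**Input:** Pairs of patterns $(P_1,Q_1),\dots,(P_l,Q_l)$.
**Problem:** Decide whether there is a *unifier*, that is, a substitution $\theta$ that is admissible for all the patterns and satisfies $P_i\theta=Q_i\theta$ for all $i$.

Word equations are the special case with variables of rank 1 in which each letter $a$ is written as a pendant edge labelled $a$. Indeed, reading off the labels turns a unifier into a solution. Equations between ordered forests are the case in which the patterns use only kind 1, forest variables have rank 1 and context variables have rank 2. There one erases all brackets of kind 2 from a unifier.

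We use Dickson's lemma, Dirichlet's theorem on simultaneous approximation, and the completeness of Presburger arithmetic. We also use the theorem of Fine and Wilf [5]: a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$.

**Finite and infinite numbers.** Fix an input and a model $\mathfrak M$ of Peano arithmetic PA (see [8]). Until Theorem 1, numbers, words and sets are those coded in $\mathfrak M$, so counting, induction and extremal choices apply to them as usual. A number of $\mathfrak M$ is *finite* if it is an ordinary natural number, and *infinite* otherwise. The phrases "finitely many" and "infinitely many" refer to this distinction.

Suppose that the input has a unifier in $\mathfrak M$. Choose one for which
$$w=P_1\theta\;Q_1\theta\cdots P_l\theta\;Q_l\theta$$
has the least length $N$. Our goal is to show that $N$ is finite.

A *position* is one of the $N+1$ gaps of $w$. Let $Z$ be the finite set of positions at which the image of a symbol of a pattern begins or ends. It divides $w$ into *segments*. The letters coming from brackets of the patterns are *constants*. Each constant is a segment, and the constants form a closed set.

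A *copy map* is the increasing bijection between two occurrences of a variable, or between $P_i\theta$ and $Q_i\theta$, in either direction. Its domain and image are closed and spell the same word, so it maps edges to edges. It consists of finitely many *shifts*, which are translations between intervals with ends in $Z$.

Changing the contents of the non-constant segments gives another unifier provided that:

(a) the domain and image of each shift still spell the same word;

(b) the new word is a code, and an edge joins two different segments only if an edge of the same kind did so in $w$.

**Lemma 1** *Every letter of $w$ can be carried to a constant by a sequence of shifts.*

*Proof.* A copy map that moves a letter also moves its partner. So the letters for which the claim fails form a closed set that is invariant under shifts. Deleting them preserves (a) and (b). By minimality there are none. □

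## 3 Cutting a Shortest Unifier into Blocks

In this section we cut $w$ into blocks in a way that is almost invariant under shifts.

**Definition 3** A *mark set* is a set $C\supseteq Z$ of positions. It divides $w$ into *blocks*. A *defect* of a set $S$ of positions or letters is a pair $(\tau,x)$ such that $x\in S$ is in the domain of the shift $\tau$ and $\tau x\notin S$.

A block $B$ is *dirty* if it is a constant, or if some shift maps it to an interval that is not a block. The *classes* of blocks are generated by identifying $B$ with $\tau B$ whenever both are blocks.

A *cable* is the nonempty set of all edges of one kind that join two given distinct blocks. These edges are nested. Their number is the *width* of the cable, and the outermost one is its *head*. The *weight* of a block is the number of cables at it. Let $H(C)$ be the set of letters of all heads. Let $\rho(C)$ be $C$ together with the two positions next to each letter of $H(C)$.

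**Lemma 2** *Fix a mark set and a kind $s$. Give each block a new word, and each cable of kind $s$ a new width $\ge0$. Suppose that in each new word the number of unmatched closing brackets of kind $s$ is the total width of the cables to earlier blocks, and likewise for opening brackets and later blocks. Then the resulting word is balanced in kind $s$, and its edges of kind $s$ between blocks follow the old cables.*

*Proof.* Join the unmatched brackets along the cables in nested order. Cables do not cross, so neither do these pairs. Hence they are the edges. □

**Lemma 3** *Let $C$ be a mark set.*

1. *$|H(C)|\le 8|C|$, and $C\subseteq C'$ implies $H(C)\subseteq H(C')$.*
2. *If $C$ has finitely many defects, then so do $H(C)$ and $\rho(C)$.*
3. *Every class contains a dirty block. So if $C$ has finitely many defects, it has finitely many classes.*

*Proof.* (1) The cables of one kind form an outerplanar graph on the blocks, so there are at most $2|C|$ of them. A head remains a head when marks are added.

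(2) Adding one mark creates at most three heads of each kind: one between the two halves of the block, and one on each side where a cable splits. Fix a copy map $\Phi$. Add to $C$ the preimages under $\Phi$ of its marks to get $C_1$, and add their images to get $C_2$. In each case finitely many marks are added. Now $\Phi$ maps blocks of $C_1$ onto blocks of $C_2$, and hence heads onto heads. The claims follow.

(3) A class without a dirty block contradicts Lemma 1. A dirty block is a constant, or has a defect at an end, or is mapped to an interval with a defect inside. So there are finitely many dirty blocks. □

**Lemma 4** *Let $S$ be a set of letters with $d$ defects. Let $\mathcal J$ be a family of intervals, any two of which are linked by shifts through members of $\mathcal J$. Suppose that no letter lies in more than two members. Then the numbers of letters of $S$ in two members differ by at most $2d$, and each is at most $2|S|/|\mathcal J|+2d$.*

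*Proof.* Along a path of distinct members, letters of $S$ are lost only at defects, and each defect is met at most twice. Some member contains at most $2|S|/|\mathcal J|$ letters of $S$. □

**Definition 4** Let $1\le m\le N$. The *translates* of an interval are its images under sequences of shifts, each applied to the whole interval. An interval is *$m$-frequent* if it has at least $m$ translates. An interval with least period $p$ is *$m$-small* if it is a single letter, or if all its subintervals of length at most $2p$ are $m$-frequent.

We omit $m$ when it is clear. Frequent intervals are small. Subintervals and translates of small intervals are small.

**Lemma 5** *Let $B$ be a small interval of at least two letters, with least period $p$. Then $(m-1)p\le N$. If $S$ has $d$ defects, then any $p$ consecutive letters of $B$ include at most $2|S|/m+2d$ letters of $S$.*

*Proof.* A subinterval of length $\min(|B|,2p)$ is frequent, and it has least period $p$ by Fine and Wilf. So its translates begin at least $p$ apart. Apply Lemma 4 to them. □

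**Lemma 6** *For every $m$ there is a mark set $A_0$ such that $|A_0|/m$ is bounded by a finite number, $A_0$ has finitely many defects, and all its blocks are small.*

*Proof.* For $z\in Z$, let $I_z$ be the shortest interval that begins at $z$ and is not small, if one exists. It has fewer than $m$ translates.

We claim that its translates begin more than $|I_z|/4$ apart. Suppose that two begin $e\le|I_z|/4$ apart. Then the least period $p$ of $I_z$ is at most $e$. Removing the last letter leaves a small interval, whose least period is again $p$ by Fine and Wilf. So all subintervals of length $2p$, except possibly the last, are frequent. The last $2p$ letters of the left translate lie in the right translate and avoid its last letter, so they are frequent too. Thus $I_z$ is small, a contradiction.

Mark $Z$ and the right ends of all translates of all $I_z$. Perform the same construction from right to left, marking left ends. This gives at most $|Z|(2m+1)$ marks.

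Let $\tau$ have domain $[b,b']$. For $z\in Z\cap[b,b']$, let $z^+$ be the right end of $I_z$ if $I_z\subseteq[b,b']$, and let $z^+=b'$ otherwise. Define $z^-$ symmetrically. Then $z^-$ and $z^+$ are marks that $\tau$ maps to marks, and $[z^-,z^+]$ is a union of at most four small intervals.

Consider a defect $(\tau,x)$ with $x\notin Z$. By symmetry, $x$ is the right end of a translate that begins before $b$. At most four translates of each $I_z$ can do this, so there are finitely many defects. Moreover $[b,x-1]$ is small or empty, so $x\le b^+$. Thus every defect lies inside some $[z^-,z^+]$.

Consequently, if $B$ is a block and $\tau B$ is not, then $B$ or $\tau B$ lies in such an interval, for $\tau$ or for $\tau^{-1}$. So every dirty block is a union of at most four small intervals. In each class, choose such a division of one dirty block and copy it to all members. The new marks create defects only in dirty blocks. □

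## 4 Lines through Periodic Blocks

The blocks of $A_0$ may have infinite weight. In this section and the next we show that finitely many applications of $\rho$ remove this problem. Fix $m$, and put
$$r=2|Z|+1,\qquad R=2r,\qquad A_j=\rho^j(A_0).$$
Call the blocks of $A_0$ *basic*. By Lemmas 3 and 5 there is a finite $D$ with the following property: in a basic block with least period $p$, any $p$ consecutive letters include at most $D$ letters of $H(A_R)$.

**Throughout Sections 4 and 5, we suppose that $A_R$ has a block of infinite weight.**

Consider a basic block with least period $p$. The nesting depth of each kind changes by a fixed amount over every $p$ letters. Hence an edge with both ends in the block has length less than $p$.

**Lemma 7** *There are alternating kinds $s_0,\dots,s_R$ and infinite sets of letters $E_0,\dots,E_R$ with the following properties.*

1. *$E_j\subseteq H(A_j)$ lies in one block of $A_j$. Its letters have kind $s_j$, and are all opening or all closing. Their partners lie outside the basic block $B_j$ that contains $E_j$.*
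2. *For $j\ge1$, the partners of $E_j$ lie in $B_{j-1}$. Each letter of $E_{j-1}$ lies between two of these partners, and any two letters of $E_{j-1}$ are separated by one of them.*

*Proof.* We work downwards from $j=R$. Given infinitely many letters of $H(A_j)$ in one block of $A_j$, keep an infinite subset of one kind and direction. Discard those whose partners lie in the same basic block. They are within one period of an end of their $A_j$-block, so there are at most $2D$ of them. This gives $E_j$.

Let $j\ge1$. The $A_j$-block containing $E_j$ has more than one letter, so it contains no letter of $H(A_{j-1})$. Hence all edges of $E_j$ lie in one cable of $A_{j-1}$. Their far ends therefore lie in one block of $A_{j-1}$, but in different blocks of $A_j$.

So between two consecutive far ends there is a mark of $A_j\setminus A_{j-1}$. Next to it is a letter of $H(A_{j-1})$, which is one of these far ends or lies between them. This letter cannot have kind $s_j$. A bracket of that kind in that range is matched within the range, or in the $A_j$-block of $E_j$, and in neither case does it belong to $H(A_{j-1})$. Choose one such letter from each gap, and continue with these. □

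The *motif* of a basic block with least period $p$ is the lexicographically least cyclic rotation of its first $p$ letters. A *cell* is an occurrence of the motif with at least $p$ letters of the block on each side. A bracket in a cell is *long* if its partner is outside the block. Whether a bracket is long depends only on its place in the motif. If opening brackets of kind $s$ outnumber closing ones in the motif by $a\ge0$, each cell has exactly $a$ long brackets of kind $s$, all opening. The opposite case is symmetric.

Give each cell a unit interval of rational *points*, laid side by side in the order of $w$. For each kind $s$, divide this interval equally among the long brackets of kind $s$, in order. If two long brackets are partners, let $\pi_s$ exchange their subintervals by the decreasing affine map. We ignore division points and their images.

Let $X$ be the stretch of cells spanned by the middle third of $E_0$. For every point $y_0$ of $X$, the points
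$$y_j=\pi_{s_j}(y_{j-1})\qquad(1\le j\le R)$$
are defined, and $y_j$ lies in $B_j$. Indeed, suppose that $y_{j-1}$ has infinitely many letters of $E_{j-1}$ on each side. By Lemma 7, its cell has long brackets of kind $s_j$, and their edges are nested among those of $E_j$, with infinitely many on each side. By the choice of $D$, their other ends lie in cells.

Call a basic block *adjacent* if it contains the partner of a long bracket of kind $s_0$ in $X$. The partners of $E_0$ lie in different basic blocks, so infinitely many blocks are adjacent. Among the classes with infinitely many adjacent members, choose a class $\kappa$ of least cardinality $\mu$.

Let $L$ consist of $Z$ and the ends of the members of $\kappa$. Then $L\subseteq A_0$, and $L$ has finitely many defects. Put
$$F=H(\rho^R(L))\subseteq H(A_R),$$
and call its letters *flagged*. By Lemma 3, $F$ has finitely many defects, and $|F|$ is at most a finite multiple of $\mu$.

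A basic block is *heavy* if it contains infinitely many flagged letters. By Lemma 4, this is a property of its class, and heavy classes have fewer than $\mu$ members. By the choice of $\kappa$, only finitely many adjacent blocks are heavy.

**Definition 5** A *line* is a sequence $y=(y_0,\dots,y_R)$ of points in heavy blocks with $y_j=\pi_{s_j}(y_{j-1})$, subject to one condition. The point $y_0$ must belong to a long bracket of kind $s_0$ whose partner, the *anchor* of the line, is not in a cell of a heavy block.

A *band* is an interval of points $y_0$ that start lines through one sequence of blocks. We identify it with this set of lines. Its *row* $j$ is the set of their points $y_j$. A *window* is a maximal band.

A band is *full* if each row covers a whole cell containing a flagged letter, and row 0 covers the subinterval of a flagged bracket of kind $s_0$. The *size* of a band is the largest number of disjoint full bands in it. A window is *wide* if its size is infinite.

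If consecutive long brackets of one kind are matched into the cells of one block, their partners are consecutive long brackets. So on a window each $y_j$ is an affine function of $y_0$, and rows are intervals. When a band is cut in two, size is additive up to an error of 1.

The maps $\pi_1,\pi_2$ divide the points of heavy blocks into paths and cycles. A line consists of the first $2r+1$ points of a path, counted from one end. Therefore:

(∗) *Every point lies on at most two lines, and the rows $0,\dots,r-1$ of all windows are pairwise disjoint.*

**Lemma 8** *There is a wide window.*

*Proof.* The long brackets of kind $s_0$ in $X$ with partners in a given block are consecutive. So $X$ has a subinterval $X'$ whose brackets of this sort have no partners in heavy blocks, and have partners in infinitely many members of $\kappa$.

Consider a subinterval of $X'$ whose brackets reach $k$ members of $\kappa$. These brackets lie in $k$ different cables of $L$. So the subinterval covers at least $k-1$ letters of $H(L)$ of kind $s_0$.

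Next suppose that its points $y_j$ cover $k'$ whole cells that meet $H(\rho^j(L))$. Each of these cells contains a mark of $\rho^{j+1}(L)$. Between the marks of every second such cell lies a whole cell, and hence a long bracket of kind $s_{j+1}$. These brackets belong to different cables of $\rho^{j+1}(L)$, whose heads begin or end between the same marks. So the points $y_{j+1}$ cover at least $k'/2-1$ letters of $H(\rho^{j+1}(L))$.

A cell contains at most $D$ such letters. So for a sufficiently large finite $k$, every row covers a whole cell with a flagged letter. The interval $X'$ contains infinitely many disjoint subintervals of this sort. Hence $B_0,\dots,B_R$ are heavy, and $X'$ is a band of infinite size. □

## 5 Shortening along a Wide Window

In this section we use a wide window to construct a shorter unifier.

Since domains of copy maps are closed, each window lies inside or outside the domain of a given copy map $\Phi$. We first describe how $\Phi$ acts on wide windows.

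For a shift $\tau$ of $\Phi$, an *overlap* is a nonempty intersection of a basic block with the preimage of a basic block. All but finitely many overlaps are whole blocks mapped onto blocks. Consider any other overlap $O$.

- If $O$ has finitely many flagged letters, declare it *bad*.
- Otherwise both blocks are heavy, and $O$ is longer than any finite multiple of their periods. By Fine and Wilf they have the same motif, of length $p$ say. Declare the first and the last $3p$ letters of $O$ bad.

We obtain finitely many bad intervals, each with finitely many flagged letters. Their images are the bad intervals of $\Phi^{-1}$. Away from them, $\Phi$ and $\Phi^{-1}$ map cells of heavy blocks onto cells of heavy blocks.

A line is *spoiled* for $\Phi$ if its anchor or one of its cells meets a bad interval. A *piece* for $\Phi$ is a maximal band of unspoiled lines in the domain of $\Phi$ that has infinite size. The map $\Phi$ takes unspoiled lines to lines that are unspoiled for $\Phi^{-1}$.

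Moving a band changes its size only through the defects of $F$. By (∗), each defect affects at most three members of a family of disjoint full bands. Hence $\Phi$ maps its pieces bijectively onto the pieces for $\Phi^{-1}$. Moreover:

(∗∗) *When a band is moved successively through distinct windows, its size changes by a finite amount in total.*

Call a piece *regular* if both it and its image are whole windows. Identify wide windows that are mapped onto one another in this way. Each identification is a translation of row 0, so the identifications within one equivalence class are consistent.

**Lemma 9** *Only finitely many wide windows contain spoiled lines, and these lines form finitely many bands of finite size. There are finitely many irregular pieces, and finitely many equivalence classes of wide windows.*

*Proof.* Let $I$ be a bad interval. In one window, the lines whose point $y_j$ lies in a cell meeting $I$ form a band of finite size. So do the lines whose anchor lies in $I$.

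If a row of a wide window meets the cells that meet $I$, it must extend beyond them. It then contains one of the two ends of their union. By (∗), only finitely many rows do this.

Next, $I$ meets only finitely many cables of $\rho^R(L)$. Indeed, apart from at most four of them, each has a letter of its head in $I$. Suppose that three wide windows have anchor edges in one such cable, and have their rows 0 in the same one of its two blocks. Then the middle row lies between two edges of the cable. It covers no flagged bracket of kind $s_0$, which is impossible. So finitely many wide windows have an anchor in $I$.

This proves the first sentence and the claim about irregular pieces. By (∗∗), all windows equivalent to a wide window are wide. Each equivalence class has a member containing an irregular piece, since otherwise the letters of its cells could never be carried to a constant. □

In each equivalence class, cut the common interval of lines at the ends of all irregular pieces. This gives finitely many *atoms*, and every piece is a union of consecutive atoms. Let $h$ be a finite bound on both the number of atoms and the number of irregular pieces, and put $\varepsilon=1/(100h^2)$. The *distance* between two lines of a window is the size of the band between them.

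Let $\sigma(a)$ be the size of atom $a$, which is well defined up to a finite error. Let $\sigma^*$ be the largest of these sizes. Apply Dirichlet's theorem to the standard parts of the ratios $\sigma(a)/\sigma^*$. We get finite integers $t\ge1$ and $n(a)\ge0$ such that
$$|\sigma(a)-n(a)\Delta|<\varepsilon\Delta,\qquad\text{where }\Delta=\sigma^*/t\text{ is infinite.}$$

In atom $a$ choose $n(a)$ lines, called *beacons*. The $k$-th is at distance $(k-\frac12)\Delta$ from the left end, up to a finite error. Use the same choice in equivalent windows. The largest atom contains a beacon, and each beacon is at distance more than $\Delta/3$ from both ends of its atom.

A piece and its image have the same size up to a finite error, so they contain equally many beacons. If $v$ is the $k$-th beacon of a piece for $\Phi$, let $\Phi\cdot v$ be the $k$-th beacon of the image. This defines $\Phi\cdot v$ for every beacon in the domain of $\Phi$, and $\Phi^{-1}\cdot(\Phi\cdot v)=v$. For a regular piece, $\Phi\cdot v=\Phi(v)$. In general these two lines are at distance at most $3h\varepsilon\Delta$.

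Fix one orbit $\mathcal O$ of this action.

**Lemma 10** *Each window contains at most one beacon of $\mathcal O$. There is a set $G\subseteq\{0,\dots,r-1\}$ of at least three indices such that, for every $v\in\mathcal O$, the points $v_i$ with $i\in G$ lie in one segment. They are consecutive among all points $v'_j$ with $v'\in\mathcal O$ and $j<r$.*

*Proof.* Order the points $v_j$, for $v\in\mathcal O$ and $j<r$, along $w$. By (∗), the assignment $v_j\mapsto(\Phi\cdot v)_j$ is increasing on the domain of $\Phi$. It maps the points in the domain of each shift onto those in its image.

Call $j$ *safe* if no $v_j$ is the last of these points in its segment. At most $|Z|$ indices are unsafe.

Let $j$ be safe, and let $v'_{j'}$ be the point following $v_j$. Every $\Phi$ defined at $v$ is defined at $v'$, and $(\Phi\cdot v')_{j'}$ follows $(\Phi\cdot v)_j$. So $j'$ is the same for all $v\in\mathcal O$. Likewise, whether $v'_0$ lies before, at or after $v_0$ is the same for all $v$. Taking the first and the last $v_0$ shows that $v'=v$.

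Two beacons of $\mathcal O$ in one window would contradict this at any safe index. The relation $j\mapsto j'$ divides the $r>2|Z|$ indices into at most $|Z|$ chains. Take the longest as $G$. □

**Lemma 11** *There are positive integers $k_0,\dots,k_R$, equal on $G$, such that the following hold for every $v\in\mathcal O$.*

1. *Within distance $\Delta/4$ of $v$ there is a band whose row $i$ has length $k_i$ for every $i$.*
2. *The rows of the atom of $v$ with indices in $G$ have a common motif $u$. The interval from the first to the last of their cells spells a power of $u$.*

*Proof.* Take $v\in\mathcal O$ and a letter $x$ in the cell of $v_0$. By Lemma 1, there is a shortest sequence of shifts carrying $x$ to a constant. Apply the corresponding copy maps in two ways: to the beacon $v$ by the dot action, and to the line $y=v$ literally.

As long as no beacon has been repeated, the windows visited are distinct, and at most $h$ irregular pieces are used. By (∗∗), the distance between the line and the beacon stays below $\Delta/20$. So the line stays in the atom of the beacon, the next move is defined, and the image of $x$ stays in a cell.

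Cells contain no constants, so some beacon is repeated. At the first repetition we obtain two lines $y,y'$ near the same beacon, and a sequence of moves taking $y$ to $y'$. The lines differ, because the images of $x$ are distinct. Since cells are moved onto cells, $y_i$ and $y'_i$ differ by a whole number $k_i\ge1$ of cells.

By Lemma 10, at each step all the points $y_i$ with $i\in G$ are moved by one shift. Let $J$ be the interval from the first to the last of their cells. The sequence of moves translates $J$ by some nonzero number $e$ of letters. Thus $k_i|u_i|=|e|$ for $i\in G$, where $u_i$ is the motif of row $i$.

The union of $J$ and its translate is an interval with period $|e|$, and it contains each word $u_i^{k_i}$ with $i\in G$. So these words are cyclic rotations of one another. Hence the motifs $u_i$ are all equal, say to $u$, the numbers $k_i$ are equal on $G$, and $J$ spells a power of $u$.

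Finally, move the band between $y$ and $y'$ to any other beacon of $\mathcal O$, along a path without repetitions. As above, it stays within distance $\Delta/4$ of the beacon, and $J$ is carried along with it. □

**Lemma 12** *Every block of $A_R$ has finite weight.*

*Proof.* Otherwise all of the above applies. Choose $j<j'$ in $G$ of the same parity. For every $v\in\mathcal O$ and every $i$ with $j\le i<j'$, delete $k_i$ whole cells from row $i$ of the atom of $v$. There is room for this by Lemma 11. We check conditions (a) and (b).

A shift maps row $i$ of a piece that contains a beacon of $\mathcal O$ onto row $i$ of another such piece. Both rows lose the same power of their motif. This gives (a).

For (b), treat each kind separately. Rows $i-1$ and $i$ are joined by edges of kind $s_i$. For kind $s_{j+1}$, pair the rows as
$$(j,j+1),\ (j+2,j+3),\ \dots,\ (j'-2,j'-1).$$
For the other kind, first move the deletion from row $j$ to row $j'$. This does not change the contents of any segment. Indeed, by Lemmas 10 and 11, both rows lie in one power of $u$ within one segment, and all deletions in that stretch remove powers of $u$. Then pair the rows as
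$$(j+1,j+2),\ \dots,\ (j'-1,j').$$

In each pair, the two rows lose the same number $b$ of long brackets of the relevant kind, because $k_{i-1}$ and $k_i$ are the lengths of two rows of one band. Take as marks $Z$ and the ends of the stretches of whole cells in these rows. The two stretches of a pair are joined by a cable of width greater than $b$.

Shortening a stretch lowers by $b$ its number of unmatched brackets in the direction of this cable. It leaves the number in the other direction unchanged. Lowering the width of each such cable by its $b$ and applying Lemma 2 gives (b).

We have constructed a shorter unifier, a contradiction. □

## 6 Decidability of the Unification Problem

In this section we compare the cuttings obtained for different values of $m$.

For a mark set $C$, identify a cable with its image under a copy map whenever both of its blocks are mapped onto blocks. By Lemma 1, every resulting class of cables has a member at a dirty block.

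Define a system $S(C)$. It has a word unknown for each class of blocks, and a nonnegative integer unknown for each class of cables. Its conditions are as follows.

- The unknown of a constant equals that bracket.
- Let $x<x'$ be consecutive among the marks that a shift $\tau$ maps to marks. The product of the unknowns of the blocks in $[x,x']$ equals the corresponding product for $[\tau x,\tau x']$.
- For every block and both kinds, the counting conditions of Lemma 2 hold.

The actual words and widths solve $S(C)$. By Lemma 2, every solution gives a unifier when each block is replaced by the word of its class.

Suppose that $C$ has at most $K$ defects and all weights are at most $K$. Then the number of unknowns and the length of each condition are bounded in terms of $K$ and the input. So for finite $K$, only finitely many systems occur, up to renaming the unknowns.

**Lemma 13** *$N$ is finite.*

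*Proof.* For $1\le m\le N$, let $K(m)$ be the least $K$ for which some mark set has:

- at most $Km$ marks and at most $K$ defects;
- only $m$-small blocks, all of weight at most $K$.

The set $A_R$ shows that $K(m)$ is finite, by Lemmas 3, 6 and 12. The function $K(m)$ is definable in $\mathfrak M$, so it attains a maximum $K$ on $[1,N]$. This maximum is finite.

Suppose that $N$ is infinite. For each finite $k\ge1$, let $C_k$ be such a mark set for $m=\lceil N/k\rceil$. By Lemma 5, each block has least period at most $2k$. So each infinite block spells $u^eu'$, where $u,u'$ are finite words and $e$ is infinite.

Suppose that there are infinite blocks. Keep the finite blocks and the words $u,u'$ fixed, and regard the exponents and the widths as unknown. Then $S(C_k)$ is a condition in Presburger arithmetic, since the letter at a given place in a product of such words, and the numbers of unmatched brackets, are definable there. The condition is satisfiable in $\mathfrak M$, and hence in the ordinary natural numbers. This gives a shorter unifier, a contradiction. So all blocks of $C_k$ are finite.

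The longest block of $C_k$ has length at least $N/(Km)\ge k/(2K)$. Pass to an infinite sequence of values of $k$ along which the systems $S(C_k)$ coincide and the longest block grows strictly. Apply Dickson's lemma to the vectors of lengths of the classes. We get $k<k'$ such that every word for $C_k$ is at most as long as the corresponding word for $C_{k'}$, and at least one is shorter.

The words and widths for $C_k$ solve $S(C_{k'})$. Substituting them for the blocks of $C_{k'}$ gives a shorter unifier, a contradiction. □

Lemma 13 holds in every model of PA, and this yields an algorithm.

**Theorem 1** *The Unification Problem for tree-rooted planar map patterns is decidable.*

*Proof.* For a given input, consider PA together with the sentence "there is a unifier" and, for every natural number $k$, the sentence "there is no unifier with $N\le k$". By Lemma 13 this theory has no model. By Gödel's completeness theorem, there is therefore a $k$ for which PA proves:

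"if there is a unifier, then there is one with $N\le k$."

Enumerate the proofs of PA until such a sentence is found. The sentence is true, since PA is sound. Now test the finitely many substitutions with $N\le k$. □

In particular, it is decidable whether two tree-rooted planar map patterns have a common instance. To see this, rename their variables apart and apply Theorem 1.

## 7 Conclusions

We proved that equations between tree-rooted planar map patterns are decidable, with repeated variables of any rank and with no restriction on the width of the solution.

Two questions remain open. First, our algorithm obtains its bound by a search for proofs, so we have no explicit estimate of its running time, whereas word equations and context unification are in PSPACE [6, 11]. Second, we have not decided unification for maps without a distinguished tree. Our proof uses the tour of the tree, and the fact that every copy map preserves its order. A solution of an equation between plain maps need not come with such a tour.
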